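# Covering and Packing Minimally Infeasible Subsystems of Inequalities

Claude

*Autonomous unpublished manuscript*

For an infeasible system of linear inequalities in $n$ variables, we compare the least number of inequalities that must be dropped with the value of the linear relaxation of the associated covering problem. Helly's theorem bounds the ratio by $n+1$. We show that the worst ratio lies between $\lfloor n/2\rfloor+1$ and $\min\{n,\ 5n/6+O(\log n)\}$, so it equals 2 for two variables. When the number to be dropped is large enough in terms of $n$, the factor $5n/6+O(\log n)$ also holds against the maximum number of disjoint infeasible subsystems. For sufficiently deep points in dimension $n\ge 25$, this improves the known factor $n$ between Tukey depth and Tverberg depth.

---

Throughout, $Ax\le b$ is an infeasible system of $m$ real inequalities $a_ix\le b_i$ in $n\ge1$ variables, and subsystems are identified with subsets of $[m]=\{1,\dots,m\}$. Gleeson and Ryan [7] proved that the minimally infeasible sets are the supports of the vertices of a polyhedron. They proposed to list these sets and then to repair the system by means of the covering problem

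$$\min \sum_{i=1}^m y_i$$

subject to

$$\sum_{i\in C}y_i\ge 1\quad\text{for every minimally infeasible set } C,\qquad y\ge 0 .$$

Its integer optimum $\tau$ is the least number of inequalities that must be dropped. Let $\tau^*$ be its optimum over real $y$, and let $\nu$ be the maximum number of pairwise disjoint minimally infeasible sets. Each such set has at most $n+1$ members, so

$$\nu\le\tau^*\le\tau\le(n+1)\nu .$$

These relations hold for any finite family of convex sets in $\mathbb R^n$, and in that generality the factor $n+1$ is best possible, even against $\tau^*$. Indeed, $m$ linear *equations* in general position have $\tau=m-n$ and $\tau^*=m/(n+1)$. We ask whether the relaxation can be equally weak, at least asymptotically, for *inequalities*.

The covering problem underlies the exact algorithms of Parker and Ryan [11] and Pfetsch [12], and its polytope is studied in [2]. Amaldi and Kann [1] give an approximation algorithm with factor $n+1$. Ryan [13] shows that the hypergraph of minimally infeasible sets is bicolorable. We know of no earlier bound $\tau\le cn\tau^*$ for large $n$ with a constant $c<1$.

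A special case arises in the study of data depth. The Tukey depth of a point with respect to a finite set in $\mathbb R^n$ is the value of $\tau$ for a certain system, and its Tverberg depth is the value of $\nu$. A greedy argument gives $\tau\le n\nu$ for these systems, and Schnider [14] asks how far this factor can be improved.

It is known that halfspaces sometimes behave as if the dimension were halved. Bárány, Schmerl, Sidney and Urrutia [3] find, in any finite point set in $\mathbb R^n$, about $n/2$ points such that every ball containing them contains a positive fraction of the set. Smorodinsky, Sulovský and Wagner [15] make that fraction inverse polynomial in $n$, using an extension of the Upper Bound Theorem. We also use the Upper Bound Theorem, applying it to a random sample as Clarkson and Shor [5] do.

We show that the answer to our question is no: the ratio $\tau/\tau^*$ is at most $5n/6+O(\log n)$. The proof constructs a random minimally infeasible set together with a point at which $n$ of its inequalities are tight. On average, the point from one draw violates at most about five sixths of the set from an independent draw. Otherwise, reversing a suitable sample of inequalities would produce a polyhedron with too many faces.

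The ratio can approach $\lfloor n/2\rfloor+1$. We do not determine the correct constant between $1/2$ and $5/6$.

## 1. Bounding Covers by Packings

Put

$$\kappa=\kappa(n)=\tfrac56\,n+\tfrac13\ln(n+1)+3 .$$

Note that $\kappa<n$ for $n\ge25$.

**Theorem.** *For every $n\ge 1$ the following statements hold.*

1. *Every infeasible system of linear inequalities in $n$ variables satisfies $\tau\le\min\{n,\kappa\}\,\tau^*$.*
2. *There is a number $\tau_0(n)$ such that every such system with $\tau\ge\tau_0(n)$ satisfies $\tau\le\kappa\nu$.*
3. *No factor smaller than $\lfloor n/2\rfloor+1$ is valid in either statement. In particular, the supremum of $\tau/\tau^*$ for $n=2$ is exactly 2.*

No nondegeneracy is assumed. Positive rational costs for dropping inequalities can be accommodated in statement 1 by repeating inequalities. We obtain no explicit value for $\tau_0(n)$.

**Corollary.** *Let $o,v_1,\dots,v_m\in\mathbb R^n$. Suppose that every closed halfspace containing $o$ contains at least $k\ge\tau_0(n)$ of the $v_i$. Then $o$ lies in the convex hulls of at least $k/\kappa$ pairwise disjoint sets of the $v_i$.*

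*Proof.* By Farkas's Lemma, a subsystem of $(v_i-o)^Tx\le-1$, $i\in[m]$, is infeasible exactly when $o$ is in the convex hull of its points. Every $x$ violates at least $k$ of these inequalities, so statement 2 applies. ∎

The factor in the Corollary cannot be lowered below $(n+1)/2$. Gale's construction [6] gives $2k+n-1$ points that satisfy the hypothesis, no $n$ of which have $o$ in their convex hull.

**Example.** Let $r=\lfloor n/2\rfloor$ and $M>2r$. Regard the first $2r$ variables as the coefficients of a monic polynomial

$$g(u)=u^{2r}+x_{2r}u^{2r-1}+\dots+x_1 .$$

For $i=1,\dots,M$, take one copy of the inequality $g(i)\le0$ and $M$ copies of the inequality $g(i)\ge0$.

A point that violates an inequality of the second kind violates at least $M$ inequalities. Any other point satisfies $g(i)\le 0$ only at roots of $g$. Hence $\tau\ge M-2r$.

On the other hand, $g(u)=\prod_{i\in I}(u-i)^2$ with $|I|=r$ satisfies any $r$ prescribed inequalities of the first kind and all those of the second. So every minimally infeasible set contains at least $r+1$ inequalities of the first kind. Giving each inequality of the first kind the weight $1/(r+1)$ shows that $\nu\le\tau^*\le M/(r+1)$. Letting $M$ grow proves the lower bound in statement 3.

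The upper bounds require several lemmas. A *fractional packing* assigns numbers $t_C\ge0$ to the minimally infeasible sets so that $\sum_{C\ni i}t_C\le1$ for each $i$. By duality, the maximum of its *value* $\sum_C t_C$ is $\tau^*$. Lemma 1 combines a complementary slackness argument of Krivelevich [10] with a familiar consequence of Helly's theorem (see Horn [8]).

**Lemma 1.** $\tau\le n\tau^*$.

*Proof.* We use induction on $m$, with $\tau=\tau^*=0$ for feasible systems. Let $y$ be optimal for the relaxation. If some $y_i\ge1/n$, dropping inequality $i$ gives $\tau\le1+n(\tau^*-y_i)\le n\tau^*$.

Otherwise let $B$ be the support of $y$. For $i\in B$, let $K_i$ be the set of points that satisfy inequality $i$ and all inequalities outside $B$. Any $n$ or fewer of the $K_i$ intersect, since otherwise some minimally infeasible set would have $y$-weight less than 1. Project the $K_i$ to $\mathbb R^{n-1}$. Helly's theorem then gives a line meeting all of them.

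Choose a point of each $K_i$ on this line, and let $x'$ and $x''$ be the outermost points chosen. Both satisfy all inequalities outside $B$. Each inequality in $B$ holds somewhere between $x'$ and $x''$, and therefore at one of them. Thus $\tau\le|B|/2$. An optimal fractional packing has $\sum_{C\ni i}t_C=1$ for all $i\in B$, so $|B|\le(n+1)\tau^*\le 2n\tau^*$. ∎

Call a system *generic* if any $n$ or fewer rows of $A$ are linearly independent and no point makes more than $n$ inequalities tight.

**Lemma 2.** *There is a generic system in $n$ variables whose value of $\tau$ is at least that of $Ax\le b$, and whose values of $\tau^*$ and $\nu$ are at most those of $Ax\le b$.*

*Proof.* Choose $\rho>0$ so that every feasible subsystem has a solution in $(-\rho,\rho)^n$, and let $D=[-4\rho,4\rho]^n$. By compactness there is an $\varepsilon>0$ such that every point of $D$ violates some member of each infeasible subsystem by more than $2\varepsilon$.

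Add $\varepsilon$ to each $b_i$, and append $\tau$ copies of each of the $2n$ bounds $\pm x_k\le\rho$. Then perturb all coefficients to make the system generic. If the perturbation is small enough, one copy of each bound suffices to confine $x$ to $D$, and every $I\subseteq[m]$ has the following properties.

- If $I$ was infeasible, then $I$ together with one copy of each bound is now infeasible.
- If $I$ was feasible, then $I$ together with all the bounds is now feasible.

By the first property, dropping fewer than $\tau$ inequalities leaves the new system infeasible. By the second, every new minimally infeasible set contains an old one. Hence $\nu$ has not increased. Also, any feasible $y$ for the old relaxation, extended by zeros, is feasible for the new one. ∎

From now on the system is generic. Every minimally infeasible set then has exactly $n+1$ members, and its rows have a linear dependency with positive coefficients [7].

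A *marked set* is a pair $(S,j)$ such that $|S|=n$ and $C=S\cup\{j\}$ is minimally infeasible. Let $x(S)$ be the point at which the inequalities in $S$ are tight, and let $V=V(S)$ be the set of inequalities violated there. Then

$$j\in V,\qquad S\cap V=\emptyset,\qquad |V|\ge\tau .$$

Since $-a_j$ is a positive combination of the rows in $S$, the point $x(S)$ is the unique minimizer of $a_jx$ subject to $S$.

An index $j$ is *pivotal* for $R\subseteq[m]$ if $R\setminus\{j\}$ is feasible and $R\cup\{j\}$ is not. At most $n+1$ members of $R$ are pivotal for $R$, because they belong to every minimally infeasible subset of $R$.

**Lemma 3.** *Fix $R$ and $j$. The number of marked sets $(S,j)$ with $S\subseteq R$ and $R\cap V(S)=\emptyset$ is one if $j\notin R$ and $j$ is pivotal for $R$. Otherwise it is zero.*

*Proof.* Suppose $(S,j)$ is such a marked set. Then $j\notin R$, the point $x(S)$ satisfies $R$, and $R\cup\{j\}$ is infeasible. Moreover, $x(S)$ is the unique minimizer of $a_jx$ subject to $R$, and $S$ is the set of inequalities tight there. So $S$ is determined by $R$ and $j$.

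Conversely, let $j\notin R$ be pivotal. The minimum of $a_jx$ subject to $R$ is attained at some point $x$ and exceeds $b_j$. Let $S\subseteq R$ be the support of an optimal dual solution. Its inequalities are tight at $x$, so $|S|\le n$, and $S\cup\{j\}$ is infeasible. Thus $(S,j)$ is a marked set with $x(S)=x$. ∎

For $\lambda\in[0,\infty)^m$ write $\lambda(I)=\sum_{i\in I}\lambda_i$ and $p_i=1-e^{-\lambda_i}$. We shall use the inequalities

$$p_i\le\lambda_i,\qquad p_i(1-p_i)\le\lambda_ie^{-\lambda_i}\le p_i. \tag{1}$$

Let $R$ contain each $i$ independently with probability $p_i$, and let $f(\lambda)$ be the probability that $R$ is infeasible. Give each marked set the weight

$$z_\lambda(S,j)=\lambda_j\,e^{-\lambda(V)}\prod_{i\in S}p_i=\lambda_j\Pr(S\subseteq R,\ R\cap V=\emptyset),$$

and let $Z(\lambda)$ be the total weight. When $Z(\lambda)>0$, draw a marked set with probability $z_\lambda(S,j)/Z(\lambda)$, and put

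$$c_i=\Pr(i\in C),\qquad s_i=\Pr(i\in S),\qquad q_i=\Pr(i\in V).$$

**Lemma 4.** *These weights have the following properties.*

(a) $Z(\lambda)\ge f(\lambda)(1-f(\lambda))$.

(b) *For each $I\subseteq[m]$, the marked sets with $I\subseteq C$ have total weight at most $(n+1)\prod_{i\in I}p_i$. In particular, $Z(\lambda)\le n+1$.*

(c) *If $f(\lambda)=1/2$, then $\sum_i\lambda_iq_i\le4(n+1)$.*

*Proof.* Whether $j$ is pivotal is independent of whether $j\in R$. So Lemma 3 and (1) give

$$Z(\lambda)=\sum_j\lambda_je^{-\lambda_j}\Pr(j\text{ is pivotal})\ge\sum_jp_j(1-p_j)\Pr(j\text{ is pivotal}).$$

The Efron–Stein inequality [4, Chapter 3] bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. For the indicator that $R$ is infeasible, that sum is the right side above. This proves (a).

By (1), $z_\lambda(S,j)\le\Pr(C\subseteq R,\ R\cap V=\{j\})$. When this event occurs, Lemma 3 applied to $R\setminus\{j\}$ shows that $j$ is a pivotal member of $R$ and that $R$ and $j$ determine $S$. Thus at most $n+1$ of these events occur at once. Those with $I\subseteq C$ require $I\subseteq R$, which proves (b).

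For (c), the inequality $1-e^{-\lambda_i/2}\ge p_i/2$ gives

$$z_{\lambda/2}(S,j)\ge2^{-(n+1)}z_\lambda(S,j)\,e^{\lambda(V)/2}.$$

Sum over marked sets, and use $Z(\lambda/2)\le n+1$ and $Z(\lambda)\ge1/4$. We obtain

$$\mathbb E\,e^{\lambda(V)/2}\le4(n+1)2^{n+1}\le e^{2(n+1)}.$$

Now apply Jensen's inequality, noting that $\mathbb E\,\lambda(V)=\sum_i\lambda_iq_i$. ∎

Next we choose $\lambda$ so that no inequality is drawn too often.

**Lemma 5.** *For each $\delta>0$ there are $\lambda>0$ and $\sigma>0$ such that $f(\lambda)=1/2$ and*

$$c_i+\delta\lambda_i=\sigma,\qquad i=1,\dots,m .$$

*Proof.* Let $\hat c_i(\lambda)$ be the total weight of the marked sets with $i\in C$, divided by $\max\{Z(\lambda),1/4\}$. This function is continuous, takes values in $[0,1]$, and vanishes when $\lambda_i=0$.

Since the whole system is infeasible, there is a $\Lambda>0$ such that $f(\lambda)>1/2$ whenever all $\lambda_i\ge\Lambda$. Put $\sigma_1=1+\delta\Lambda$. Map the box $[0,\sigma_1/\delta]^m\times[0,\sigma_1]$ to itself by

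$$\lambda_i\mapsto\frac{\max\{0,\ \sigma-\hat c_i(\lambda)\}}{\delta},\qquad 
\sigma\mapsto\text{the point of }[0,\sigma_1]\text{ nearest to }\sigma+\tfrac12-f(\lambda).$$

Brouwer's theorem gives a fixed point $(\lambda,\sigma)$. If $\sigma=0$, then $\lambda=0$ and $f(\lambda)=0$, so the map increases $\sigma$. If $\sigma=\sigma_1$, then all $\lambda_i\ge\Lambda$, so the map decreases $\sigma$. Hence $0<\sigma<\sigma_1$, and therefore $f(\lambda)=1/2$. By Lemma 4(a), $\hat c_i=c_i$.

Finally, a coordinate $\lambda_i=0$ would be sent to $\sigma/\delta>0$. So each $\lambda_i$ is positive and equals $(\sigma-c_i)/\delta$. ∎

The following lemma is where we use the fact that the reverse of a linear inequality is again a linear inequality. For $Q\subseteq[m]$, let $\mathcal F(Q)$ consist of the sets $J\subseteq Q$ for which some $x$ satisfies

$$a_ix=b_i\quad(i\in J),\qquad a_ix>b_i\quad(i\in Q\setminus J).$$

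**Lemma 6.** $\displaystyle\sum_{J\in\mathcal F(Q)}4^{|J|}\le2\cdot8^n\,(5/4)^{|Q|}$.

*Proof.* Let $N=|Q|$. If $N\le n$, the sum is at most $5^N\le 4^n(5/4)^N$. So assume that $N>n$ and that $\mathcal F(Q)$ is nonempty.

By genericity, $\{x\mid a_ix\ge b_i,\ i\in Q\}$ is a simple pointed polyhedron of dimension $n$. Its nonempty faces correspond to the sets $J\in\mathcal F(Q)$, the codimension being $|J|$. Add the inequality $\sum_{i\in Q}a_ix\le L$, where $L$ exceeds the value of the left side at every vertex. The result is a simple polytope with at most $N+1$ facets, in which every old face survives with its dimension.

We use the following standard facts about the $h$-vector of such a polytope [16, Chapter 8]. The sum over nonempty faces $F$ satisfies

$$\sum_F u^{\operatorname{codim}F}=\sum_{k=0}^nh_k\,u^k(1+u)^{n-k}.$$

The Dehn–Sommerville equations state that $h_k=h_{n-k}$. McMullen's form of the Upper Bound Theorem states that $h_k\le\binom{N-n+k}{k}$.

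By the binomial theorem, $\binom{N-n+k}{k}\le4^k(5/4)^{N-n+k}=5^k(5/4)^{N-n}$. Hence $h_k\le5^{\min\{k,n-k\}}(5/4)^{N-n}$. Taking $u=4$ bounds our sum by

$$(5/4)^N4^n\Big(\sum_{k\le n/2}4^k+2^n\sum_{k>n/2}(2/5)^{2k-n}\Big)\le(5/4)^N\,4^n\,2^n\Big(\frac43+\frac23\Big).\qquad∎$$

The quantity $\sum_is_iq_i$ is the expected number of members of $S$ that are violated at $x(S')$, when $(S,j)$ and $(S',j')$ are drawn independently. It is trivially at most $n$. Our main lemma gains a constant factor.

**Lemma 7.** *If $\lambda>0$ and $f(\lambda)=1/2$, then*

$$\sum_is_iq_i\le\tfrac56\,n+\tfrac5{18}\ln\big(136(n+1)\big).$$

*Proof.* Let $H=\{i\mid s_i>0,\ q_i>1/4\}$. By Lemma 4(c), $\lambda(H)\le16(n+1)$. Define the reduced weight

$$\bar z(S,j)=\lambda_j\,e^{-\lambda(V\setminus H)}\prod_{i\in S\setminus H}p_i .$$

We first show that, for each $J\subseteq H$,

$$\sum_{(S,j):\ S\cap H=J}\bar z(S,j)\le17(n+1). \tag{2}$$

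Put $R'=J\cup(R\setminus H)$. If $S\cap H=J$, then $J\cap V=\emptyset$, and so

$$\bar z(S,j)=\lambda_j\Pr(S\subseteq R',\ R'\cap V=\emptyset).$$

By Lemma 3, the terms of (2) with a given $j$ add up to at most

$$\lambda_j\Pr(j\notin R',\ j\text{ is pivotal for }R').$$

The indices $j\in H$ therefore contribute at most $\lambda(H)$. For $j\notin H$, (1) bounds the last display by the probability that $j$ is a pivotal member of $R'$. These probabilities add up to at most $n+1$, and (2) follows.

For $i\in H$ put

$$\eta_i=\frac{s_i}{5/4-q_i},$$

and let $Q\subseteq H$ contain each $i$ independently with probability $1-e^{-\eta_i}$. Consider the following function of the marked set:

$$W=e^{\lambda(H\cap V)-\eta(H\setminus V)}\prod_{i\in S\cap H}\frac{4\eta_i}{\lambda_i}.$$

Fix $(S,j)$, and let $J=S\cap H$, a subset of $H\setminus V$. Using $p_i\le\lambda_i$ and $\eta_ie^{-\eta_i}\le1-e^{-\eta_i}$, we have

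$$z_\lambda(S,j)\,W\le\bar z(S,j)\,4^{|J|}e^{-\eta(H\setminus V)}\prod_{i\in J}\eta_i\le\bar z(S,j)\,4^{|J|}\Pr(Q\setminus V=J).$$

If $Q\setminus V=J$, then the point $x(S)$ shows that $J\in\mathcal F(Q)$. Sum over marked sets, and apply (2) and Lemma 6:

$$\begin{aligned}
Z(\lambda)\,\mathbb E\,W&\le17(n+1)\sum_{J\subseteq H}4^{|J|}\Pr\big(J\in\mathcal F(Q)\big)\\
&\le34(n+1)\,8^n\,\mathbb E\,(5/4)^{|Q|}\\
&\le34(n+1)\,8^n\,e^{\eta(H)/4}.
\end{aligned}$$

Since $Z(\lambda)\ge1/4$, Jensen's inequality yields

$$\mathbb E\ln W-\tfrac14\eta(H)\le n\ln8+\ln\big(136(n+1)\big). \tag{3}$$

By the choice of $\eta_i$, the left side of (3) equals

$$\sum_{i\in H}\Big(\lambda_iq_i-s_i+s_i\ln\frac{4\eta_i}{\lambda_i}\Big).$$

The inequality $u-1\ge\ln u$ gives $\lambda_iq_i-s_i\ge s_i\ln(\lambda_iq_i/s_i)$. So the left side of (3) is at least

$$\sum_{i\in H}s_i\,\varphi(q_i),\qquad\text{where }\ \varphi(q)=\ln\frac{16q}{5-4q}.$$

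The function $\varphi$ is concave on $[1/4,5/8]$ and convex on $[5/8,1]$. Its tangent at $5/6$ is

$$\ell(q)=\ln8+\tfrac{18}5\big(q-\tfrac56\big).$$

Convexity gives $\ell\le\varphi$ on $[5/8,1]$. Also $\ell(1/4)=\ln8-2.1<0=\varphi(1/4)$, so concavity gives $\ell\le\varphi$ on $[1/4,5/8]$. Finally, $\ell<0$ on $[0,1/4]$, so $s_i\ell(q_i)\le0$ for $i\notin H$. As $\sum_is_i=n$, we conclude that

$$\sum_{i\in H}s_i\varphi(q_i)\ge\sum_{i=1}^ms_i\ell(q_i)=n\ln8+\tfrac{18}5\Big(\sum_is_iq_i-\tfrac56n\Big).$$

Comparison with (3) completes the proof. ∎

To pass from a fractional packing to disjoint sets we use a theorem of Kahn [9].

**Lemma 8.** *For each integer $k$ and each $\varepsilon>0$ there is an $\alpha>0$ with the following property. Suppose that the edges $C$ of a finite hypergraph have at most $k$ elements each, and carry weights $t_C\ge0$ such that*

$$\sum_{C\ni i}t_C\le1,\qquad\sum_{C\supseteq\{i,i'\}}t_C\le\alpha$$

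*for all vertices $i$ and all $i'\ne i$. Then there are at least $(1-\varepsilon)\sum_Ct_C$ pairwise disjoint edges.*

*Proof of Theorem.* Lemma 1 and the Example give the factor $n$ and statement 3. By Lemma 2, it suffices to prove the bounds involving $\kappa$ for generic systems.

Take $\delta=1/(16(n+1))$, and let $\lambda$ and $\sigma$ be as in Lemma 5. For each minimally infeasible set $C$, let $t_C$ be the probability that $S\cup\{j\}=C$, divided by $\sigma$. Since $c_i\le\sigma$ for all $i$, this is a fractional packing of value $1/\sigma$. Hence $1/\sigma\le\tau^*$.

Every marked set has $|V|\ge\tau$, so $\tau\le\sum_iq_i$. Also $c_i\ge s_i$ and $\sum_i(c_i-s_i)=1$. Lemmas 5, 4(c) and 7 now give

$$\sigma\tau\le\sum_i(c_i+\delta\lambda_i)q_i\le1+\sum_is_iq_i+\frac14\le\kappa-\frac14, \tag{4}$$

where the last step uses $\frac5{18}\ln136<\frac32$. Thus $\tau\le\kappa/\sigma\le\kappa\tau^*$, which completes statement 1.

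For statement 2, observe that $p_i\le\lambda_i\le\sigma/\delta$. By Lemma 4(a), Lemma 4(b) and (4), any two distinct indices $i,i'$ satisfy

$$\sum_{C\supseteq\{i,i'\}}t_C\le\frac{4(n+1)\,p_ip_{i'}}{\sigma}\le\frac{4(n+1)\,\sigma}{\delta^2}\le\frac{4(n+1)\,\kappa}{\delta^2\,\tau}.$$

Let $\alpha$ be given by Lemma 8 for $k=n+1$ and $\varepsilon=1/(4\kappa)$. Put $\tau_0(n)=4(n+1)\kappa/(\delta^2\alpha)$, which depends only on $n$. If $\tau\ge\tau_0(n)$, then Lemma 8 and (4) show that

$$\nu\ge\frac{1-\varepsilon}{\sigma}\ge\frac{(1-\varepsilon)\,\tau}{\kappa-1/4}=\frac\tau\kappa.\qquad∎$$
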